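# A short complexity proof for a kernel-based predictor-corrector interior-point method for sufficient WLCPs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao, Wei, Zhang and Chi proposed a predictor-corrector interior-point method (PC IPM), based on the kernel function $\varphi(t)=\frac12(t-t^{-1})^2$, for sufficient weighted linear complementarity problems (WLCPs). We give a short, self-contained proof of their iteration bound for $n\ge2$ and every strictly feasible starting point with $x^0s^0>\omega\ge0$. The proof is an induction on one unscaled proximity measure and rests on a scalar inequality. We take the targets on the weighted central path and keep their update parameter fixed at its initial value. These two points are specified inconsistently in the original paper, and an example shows that the bound is false under either literal alternative. The same proof gives an admissible update parameter and an iteration bound that do not depend on the weight vector.

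**Keywords:** predictor-corrector interior-point method; sufficient weighted linear complementarity problem; proximity measure; kernel function; iteration bound

**Mathematics Subject Classification:** 90C33, 90C51

## 1. Introduction

The weighted linear complementarity problem (WLCP) was introduced by Potra [1] as a model for equilibrium problems. It replaces the condition $xs=0$ of the linear complementarity problem (LCP) by $xs=\omega$, where $\omega\ge0$ is a given weight vector. Potra analyzed interior-point methods (IPMs) for monotone WLCPs in [1] and for sufficient WLCPs in [2]. Later, Asadi et al. [3] studied full-Newton steps in the monotone case, and Chi, Wang and Lesaja [4] gave a kernel-based method for the $P_*(\kappa)$-matrices of Kojima et al. [5].

Predictor-corrector IPMs (PC IPMs) alternate between recentering and moving toward a solution. Chi, Yang and Chen [6] derived one for $P_*(\kappa)$-WLCPs from the algebraic equivalent transformation technique of Darvay [7]. Recently, Gao, Wei, Zhang and Chi [8] proposed a PC IPM based on the kernel function $\varphi(t)=\frac12(t-t^{-1})^2$. For $n\ge2$ and a strictly feasible starting point with $x^0s^0>\omega$, their main theorem states that the method is well defined and reaches $\|xs-\omega\|\le\varepsilon$ in

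$$
O\left(\sqrt n\,(1+2\kappa')\log\frac{\frac{5}{16(1+4\kappa')}\max(x^0s^0)+\|x^0s^0-\omega\|}{\varepsilon}\right)\tag{1.1}
$$

iterations, with $\kappa'$ as in (2.4) below. Their argument, the only one we know for this method, uses eleven lemmas. It substitutes a nonlinear estimate for the corrector step into another for the predictor step. For the unweighted LCP, Ma, Végh and Vladu [9] give a simple analysis of a modified Newton step, and a more involved one that improves the dependence on $\kappa$. Their method, like those of [1–4, 6], differs from the one considered here.

We prove (1.1) from three short lemmas and use no external result. The search directions and the constant in the update parameter are those of [8]. Two inconsistencies in the description of the method must be resolved for (1.1) to be true, and Remark 1 states how we resolve them.

The idea is to treat a whole iteration at once. The new product $xs$ is a multiple of the old target plus a second-order error, which we bound in the $\ell_1$-norm. A scalar inequality then bounds the new proximity by an *affine* function of that norm, so no nonlinear estimates have to be composed. The argument needs no scaled matrix, and it treats zero and positive weights alike.

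Several ingredients are known. The estimate in Lemma 1 is standard for $P_*(\kappa)$-matrices and goes back to [5]. Comparing an unscaled residual with a multiple of the path parameter is Potra's idea [1, 2]. Our proximity measure is a variant of the target-following measure of Jansen et al. [10]. Our contribution is the scalar inequality of Lemma 2 and the induction built on it.

Section 2 recalls the problem, and Section 3 describes the method. Section 4 contains the whole proof. Section 5 gives two examples concerning the formulation in [8], and Section 6 concludes.

Products, quotients, powers and inequalities of vectors are componentwise. We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm. The extreme entries of a vector $u$ are $\min u$ and $\max u$.

## 2. Preliminaries

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\in\mathbb R^n_+$, with $n\ge2$. The WLCP asks for $x,s\in\mathbb R^n$ such that

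$$
-Mx+s=q,\qquad xs=\omega,\qquad x,s\ge0. \tag{2.1}
$$

Throughout, $M$ is a $P_*(\kappa)$-matrix for some $\kappa\ge0$. This means that

$$
(1+4\kappa)\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i+\sum_{i:\,u_i(Mu)_i<0}u_i(Mu)_i\ge0\qquad\text{for all }u\in\mathbb R^n. \tag{2.2}
$$

The matrices that satisfy (2.2) for some $\kappa$ are exactly the sufficient matrices [11].

Let $\mathfrak F^0=\{(x,s):-Mx+s=q,\ x>0,\ s>0\}$. As in [8], we are given $(x^0,s^0)\in\mathfrak F^0$ with $x^0s^0>\omega$. Put

$$
c=x^0s^0,\qquad \eta=\|c-\omega\|,\qquad \lambda=1+2\kappa .
$$

The weighted central path is defined by the targets

$$
\omega(t)=tc+(1-t)\omega,\qquad 0<t\le1, \tag{2.3}
$$

which satisfy $tc\le\omega(t)\le c$. The constant $\kappa'$ of [8] is given by

$$
1+4\kappa'=(1+4\kappa)\rho,\qquad \rho=\frac{\max c}{\min\widehat\omega},\qquad
\widehat\omega_i=\begin{cases}\omega_i,&\omega_i>0,\\ c_i,&\omega_i=0.\end{cases}\tag{2.4}
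$$

Since $\widehat\omega\le c$, we have $\rho\ge\max c/\min c\ge1$.

For $(x,s)\in\mathfrak F^0$ and $a\in\mathbb R^n$, the *Newton step with right-hand side $a$* leads to the point $(x+\Delta_x,s+\Delta_s)$, where

$$
-M\Delta_x+\Delta_s=0,\qquad s\Delta_x+x\Delta_s=a. \tag{2.5}
$$

The product at this point is

$$
(x+\Delta_x)(s+\Delta_s)=xs+a+\Delta_x\Delta_s. \tag{2.6}
$$

## 3. The predictor and corrector steps

The directions in [8] are written in the variables $v=\sqrt{xs/\omega(t)}$, $d_x=v\Delta_x/x$ and $d_s=v\Delta_s/s$, evaluated at the point where the step begins. The corrector is a full step with $d_x+d_s=-\frac12\varphi'(v)=\frac12(v^{-3}-v)$. The predictor has $d_x+d_s=-\frac12v$ and step length $\vartheta t$. Since $s\Delta_x+x\Delta_s=(xs/v)(d_x+d_s)$, the method has the following unscaled form.

**Algorithm 1. PC IPM for the sufficient WLCP**

> **Input:** $\varepsilon>0$, $\vartheta\in(0,1)$, and $(x^0,s^0)\in\mathfrak F^0$ with $x^0s^0>\omega$.
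>
> Set $k:=0$ and $t_0:=1$. While $\|x^ks^k-\omega\|>\varepsilon$, put $(x,s,t):=(x^k,s^k,t_k)$ and do the following.
>
> 1. *Corrector.* Obtain $(x^+,s^+)$ from $(x,s)$ by the Newton step with $a=\dfrac{\omega(t)^2-(xs)^2}{2xs}$.
> 2. *Predictor.* Obtain $(x^p,s^p)$ from $(x^+,s^+)$ by the Newton step with $a=-\frac12\vartheta t\,x^+s^+$.
> 3. *Update.* Set $(x^{k+1},s^{k+1}):=(x^p,s^p)$, $t_{k+1}:=(1-\vartheta)t$ and $k:=k+1$.

**Remark 1.** The description in [8] is inconsistent in two places.

(a) The target is defined there by (2.3), and [8, Lemma 10] uses this formula. However, the pseudocode also overwrites the target by $(1-\frac12\vartheta t)\omega(t)$ in each iteration. We use (2.3).

(b) The parameter $\vartheta$ is an input, and it is constant in [8, Lemma 11] and in the experiments. However, [8, Theorem 1] writes $\vartheta=t/(4\sqrt n(1+2\kappa'))$. For the bound (1.1), we evaluate this expression at the input value $t=t_0=1$. Our feasibility and error estimates also allow it to be recomputed in every iteration.

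Example 1 shows that (1.1) is false if the target is overwritten, and also if $\vartheta$ is recomputed.

For numbers $z,w>0$, define

$$
\psi(z,w)=\frac1z\max\left\{(z-w)^2,\Big(\frac{w^2-z^2}{2z}\Big)^2\right\}
=\frac{(z-w)^2}{z}\max\left\{1,\Big(\frac{z+w}{2z}\Big)^2\right\}. \tag{3.1}
$$

Our proximity measure is

$$
\Psi(x,s;t)=\sum_{i=1}^n\psi\big(x_is_i,\omega_i(t)\big).
$$

## 4. Analysis of the PC IPM

Fix a number $\theta$, which will be an upper bound for $\vartheta$, such that

$$
0<\theta\le\theta_*:=\frac1{4\lambda}\sqrt{\frac{\min c}{e^Tc}}, \tag{4.1}
$$

and put $\nu=\theta^2e^Tc$. Since $e^Tc\ge2\min c$, we have

$$
\lambda\theta\le\frac1{4\sqrt2}<\frac2{11},\qquad \lambda\nu\le\frac{\min c}{16\lambda}. \tag{4.2}
$$

### 4.1. Strict feasibility of a Newton step

The first lemma serves for both the corrector and the predictor.

**Lemma 1.** *Let $(x,s)\in\mathfrak F^0$ and $a\in\mathbb R^n$. Then (2.5) has a unique solution, and*

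$$
\|\Delta_x\Delta_s\|_1\le\frac\lambda2\sum_{i=1}^n\frac{a_i^2}{x_is_i}.
$$

*If $a\ge-\frac12xs$ and the product (2.6) is positive, then the new point belongs to $\mathfrak F^0$.*

*Proof.* Every solution satisfies $4(s\Delta_x)(x\Delta_s)\le a^2$. Hence the sum $P$ of the positive entries of $\Delta_x\Delta_s$ is at most $\frac14\sum_i a_i^2/(x_is_i)$. By (2.2), $\|\Delta_x\Delta_s\|_1\le(2+4\kappa)P$, which gives the estimate.

For $a=0$, it follows that $s\Delta_x$ and $x\Delta_s$ have zero sum and zero product, so both vanish. The square system (2.5) is therefore nonsingular.

Under the last hypotheses, $s(x+\Delta_x)$ and $x(s+\Delta_s)$ have positive product and positive sum $2xs+a$. Thus both are positive. The equation $-Mx+s=q$ is preserved by (2.5). □

Both steps of Algorithm 1 satisfy $a\ge-\frac12xs$ at their own starting points. To prove strict feasibility, it is therefore enough to check that the new products are positive.

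### 4.2. Convergence of the algorithm

The next lemma concerns one coordinate. In its application, $w$ and $w'$ are the old and new targets, and $y+g$ is the new product, with $g$ the second-order error.

**Lemma 2.** *Suppose that the real numbers $b,w,w',y,g$ satisfy*

$$
0<b\le w,\qquad w-\theta b\le w'\le w,\qquad w-\tfrac12\theta b\le y\le w,\qquad -\frac b{8\lambda}\le g\le\frac b{4\lambda}.
$$

*Then $z=y+g$ is positive and*

$$
\psi(z,w')\le\theta^2b+\frac{|g|}{1+\lambda}.
$$

*Proof.* By homogeneity we may take $b=1$. Then $w\ge1$, $w'>0$ and $z\ge w-\frac1{11}-\frac18\ge\frac34w$.

Suppose that $z\ge w'$. In this range $\psi(z,w')=(z-w')^2/z$ increases with $z$. Since $z\le w+|g|$,

$$
\psi(z,w')\le\frac{(\theta+|g|)^2}{1+|g|}\le\theta^2+|g|\,\frac{2\theta+|g|}{1+|g|}\le\theta^2+\frac{|g|}{1+\lambda}.
$$

The last step holds because $2(1+\lambda)\theta+\lambda|g|\le\frac8{11}+\frac14<1$.

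Suppose that $z<w'$, and let $\gamma=\max\{-g,0\}\le1/(8\lambda)$. Then $w'-z\le\frac12\theta+\gamma$. Also $(z+w')/(2z)\le\frac76$ and $1/z\le\frac43$. Since $(\frac76)^2\cdot\frac43<2$,

$$
\psi(z,w')\le2\big(\tfrac12\theta+\gamma\big)^2\le\theta^2+4\gamma^2\le\theta^2+\frac{\gamma}{2\lambda}\le\theta^2+\frac{|g|}{1+\lambda}.\qquad\square
$$

Summing this inequality over the coordinates shows that an iteration preserves the neighborhood $\Psi\le\frac{11}3\nu t$.

**Lemma 3.** *Let $(x,s)\in\mathfrak F^0$, $0<t\le1$, $0<\vartheta\le\theta$ and $t_p=(1-\vartheta)t$. If $\Psi(x,s;t)\le\frac{11}3\nu t$, then $(x^+,s^+)$ and $(x^p,s^p)$ belong to $\mathfrak F^0$, and $\Psi(x^p,s^p;t_p)\le\frac{11}3\nu t_p$. Moreover,*

$$
\|x^ps^p-\omega\|\le\big(4\lambda\nu+\tfrac12\theta\|c\|+\eta\big)t. \tag{4.3}
$$

*Proof.* Write $w=\omega(t)$, so that $tc\le w\le c$. Let $h$ and $h^p$ denote the products $\Delta_x\Delta_s$ in the corrector and predictor steps. By (2.6),

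$$
x^+s^+=w+f+h,\qquad\text{where } f=\frac{(xs-w)^2}{2xs}\ge0 .
$$

Definition (3.1) and Lemma 1 give

$$
\|f\|_1\le\tfrac{11}6\nu t,\qquad \|h\|_1\le\tfrac{11}6\lambda\nu t .
$$

By (4.2), $|f_i+h_i|\le4\lambda\nu t\le\frac14tc_i$ for every $i$. Hence $0<x^+s^+\le\frac54c$, and $(x^+,s^+)\in\mathfrak F^0$.

For the predictor, Lemma 1 now gives

$$
\|h^p\|_1\le\frac\lambda2\cdot\frac{\vartheta^2t^2}4\cdot\frac54\,e^Tc\le\tfrac16\lambda\nu t .
$$

By (2.6), $x^ps^p=y+g$, where

$$
y=(1-\tfrac12\vartheta t)w,\qquad g=(1-\tfrac12\vartheta t)(f+h)+h^p .
$$

The three $\ell_1$-bounds and $f\ge0$ imply

$$
\|g\|_1\le2(1+\lambda)\nu t\le4\lambda\nu t,\qquad g\ge-2\lambda\nu t\,e. \tag{4.4}
$$

Thus $-tc/(8\lambda)\le g\le tc/(4\lambda)$ by (4.2). In addition,

$$
0\le w-\omega(t_p)=\vartheta t(c-\omega)\le\theta tc,\qquad 0\le w-y\le\tfrac12\theta tc .
$$

Lemma 2 therefore applies in each coordinate, with $b=tc_i$ and $w'=\omega_i(t_p)$. It shows that $x^ps^p>0$, so $(x^p,s^p)\in\mathfrak F^0$. Since $t_p\ge\frac9{11}t$, it also gives

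$$
\Psi(x^p,s^p;t_p)\le\theta^2t\,e^Tc+\frac{\|g\|_1}{1+\lambda}\le3\nu t\le\tfrac{11}3\nu t_p .
$$

Finally, (4.3) follows from (4.4) and the identity $x^ps^p-\omega=g-\frac12\vartheta tw+t(c-\omega)$. □

### 4.3. Complexity bound

It remains to insert the parameter of [8].

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix of order $n\ge2$, and let $(x^0,s^0)\in\mathfrak F^0$ satisfy $x^0s^0>\omega\ge0$. Put*

$$
\theta=\frac1{4\sqrt n\,(1+2\kappa')},\qquad A=\frac{5\max(x^0s^0)}{16(1+4\kappa')}.
$$

*(i) Let $0<\vartheta\le\theta$, where $\vartheta$ may vary between iterations. Then Algorithm 1 is well defined, all its iterates are strictly feasible, and $\|x^ks^k-\omega\|\le(3A+\eta)t_{k-1}$ for $k\ge1$.*

*(ii) Let $\vartheta=\theta$ throughout and $0<\varepsilon<\eta$. Then Algorithm 1 returns $(x,s)\in\mathfrak F^0$ with $\|xs-\omega\|\le\varepsilon$ after at most*

$$
2+12\sqrt n\,(1+2\kappa')\log\frac{A+\eta}\varepsilon
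$$

*iterations. In particular, (1.1) holds. For $\varepsilon\ge\eta$, no iteration is needed.*

*Proof.* By (2.4),

$$
1+2\kappa'=\frac{1+\rho}2+2\kappa\rho\ge\lambda\sqrt\rho\ge\lambda\sqrt{\frac{e^Tc}{n\min c}},
$$

so $\theta$ satisfies (4.1). Since $\Psi(x^0,s^0;1)=0$, Lemma 3 applies to every iteration by induction. Using $\lambda\le1+2\kappa'$, $e^Tc\le n\max c$ and $\|c\|\le\sqrt n\max c$, we obtain

$$
4\lambda\nu+\tfrac12\theta\|c\|\le\Big(\frac14+\frac18\Big)\frac{\max c}{1+2\kappa'}\le3A .
$$

Together with (4.3), this proves (i).

In (ii), $t_{k-1}=(1-\theta)^{k-1}\le\exp(-\theta(k-1))$. The algorithm therefore stops after at most $2+\theta^{-1}\log((3A+\eta)/\varepsilon)$ iterations. Since $(A+\eta)^3\ge\eta^2(3A+\eta)\ge\varepsilon^2(3A+\eta)$, this logarithm is at most $3\log((A+\eta)/\varepsilon)$, which gives the stated count.

The term $2$ is absorbed in (1.1). Indeed, $\eta\le\sqrt n\max c$ gives $A/\eta\ge\frac58\theta$, so $\theta^{-1}\log((A+\eta)/\varepsilon)\ge\theta^{-1}\log(1+\frac58\theta)\ge\frac12$. □

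The constant $\kappa'$ tends to infinity when a positive weight tends to zero. Lemma 3 does not involve $\kappa'$, so this dependence can be removed.

**Corollary 1.** *Under the assumptions of Theorem 1 on $M$ and $(x^0,s^0)$, let $\vartheta=\theta_*$ and $0<\varepsilon<\eta$. Then Algorithm 1 is well defined and stops after at most*

$$
2+4(1+2\kappa)\sqrt{\frac{(x^0)^Ts^0}{\min(x^0s^0)}}\;\log\frac{2\|x^0s^0\|}\varepsilon
$$

*iterations.*

*Proof.* Apply Lemma 3 inductively with $\theta=\theta_*$. By (4.2) and $\eta\le\|c\|$, the right-hand side of (4.3) is at most $2\|c\|t$. The count follows as above. □

## 5. Examples

The examples below are not used in the proof. The first justifies the conventions of Remark 1.

**Example 1.** Let $M=I$, $q=\omega=0$ and $x^0=s^0=e$. Then $\kappa=\kappa'=0$ and $\theta=1/(4\sqrt n)$. Denote by $w^k>0$ and $\vartheta_k\in(0,1)$ the target and parameter used at $(x^k,s^k)$. Every Newton step has $\Delta_x\Delta_s=\Delta_x^2\ge0$, so (2.6) gives

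$$
x^+s^+\ge w^k,\qquad x^{k+1}s^{k+1}\ge\tfrac12w^k .
$$

(a) Suppose that the target is overwritten, so that $w^0=e$ and $w^{k+1}=(1-\frac12\vartheta_kt_k)w^k$. Since $\vartheta_jt_j=t_j-t_{j+1}$,

$$
w^k\ge\Big(1-\frac12\sum_{j<k}\vartheta_jt_j\Big)e\ge\tfrac12e .
$$

For $\varepsilon<\sqrt n/4$, the method never stops, whatever the parameters $\vartheta_k$ are.

(b) Suppose that $w^k=\omega(t_k)=t_ke$, but that $\vartheta_k=\theta t_k$ is recomputed in every iteration. Then

$$
\frac1{t_{k+1}}=\frac1{t_k}+\frac\theta{1-\theta t_k}\le\frac1{t_k}+2\theta .
$$

Hence $\|x^{k+1}s^{k+1}\|\ge\sqrt n/(2+4\theta k)$. The method needs $\Omega(1/\varepsilon)$ iterations, so (1.1) fails.

The second example explains why we avoid scaling. The analysis in [8] treats $\overline M=W^{-1/2}DMDW^{1/2}$ as a $P_*(\kappa')$-matrix, where $W=\operatorname{diag}(\omega(t))$ and $D=\operatorname{diag}(\sqrt{x/s})$. This property can fail when $\omega$ has both zero and positive entries.

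**Example 2.** Let

$$
M=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\2\end{pmatrix},\qquad \omega=\begin{pmatrix}1/2\\0\end{pmatrix},\qquad x^0=s^0=e .
$$

Here $\kappa=0$ and $1+4\kappa'=2$. For $u=W^{-1/2}D^{-1}e$, we have

$$
u\,(\overline Mu)=\Big(\frac2{1+t},\,-\frac1t\Big)^T .
$$

Thus $\overline M$ is not a $P_*(\kappa')$-matrix when $t<\frac13$. Theorem 1 still covers this problem, since its proof applies (2.2) only to $M$.

## 6. Conclusions

With the targets on the weighted central path and the update parameter fixed at its initial value, the iteration bound of Gao, Wei, Zhang and Chi follows from the standard estimate for a Newton step, one scalar inequality and one induction. The proof keeps their search directions and covers all $n\ge2$ and all weights with $0\le\omega<x^0s^0$. It also shows that the update parameter may be chosen independently of $\omega$.
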